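\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{rem}{Remark}

\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\eps{\varepsilon}
\def\Id{\mathrm{Id}}
\def\B{\mathcal B}
\def\Cand{\mathcal C}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\re}{Re}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Testing Functional Linear Models beyond $\sqrt n$ Principal Components with Independent Non-Gaussian Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

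\begin{abstract}
When eigenvalues decay polynomially, about $\sqrt n$ principal components can be estimated from $n$ Gaussian curves. We show that many more are accessible when the scores are independent, sub-Gaussian and not Gaussian. Consider a component whose score has a $k$th cumulant bounded away from zero, for some $k\ge3$. If its index $j$ is at most a small multiple of $n$, it can be recovered, up to labelling, at the minimax squared error rate $j/n$. Under a spacing condition on the eigenvalues, this rate is attained in polynomial time for $j$ up to the order $(n/\log n)^{1/2+1/k}$. We use the recovered components to test for a zero slope in scalar-on-function regression. If $p$ diverges more slowly than these limits, the test detects a slope concentrated on one such component among the first $p$ at the squared correlation $\{2+o(1)\}(\log p)/n$, which cannot be improved even when the eigenfunctions are known. The exponent $1/2+1/k$ is sharp in the low-degree polynomial model of computation. Beyond it, low-degree tests need in the worst case a squared correlation of $pn^{-3/2-o(1)}$, and a polynomial-time scan attains this order.
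\end{abstract}

\section{Introduction}\label{sec:intro}

Most methods for functional data start from the Karhunen--Lo\`eve expansion
\begin{equation}\label{eq:KL}
X=\sum_{j\ge1}\lambda_j^{1/2}\xi_j\phi_j
\end{equation}
of a centered random element of a separable Hilbert space $\mathcal X$; see \citet{HE15}. Here $\lambda_1\ge\lambda_2\ge\cdots>0$ and $\phi_1,\phi_2,\ldots$ are the eigenvalues and eigenfunctions of the covariance operator $\Sigma$, and the scores $\xi_j$ have mean zero and variance one. In the functional linear model
\begin{equation}\label{eq:FLM}
Y=\ip{\beta}{X}+Z,
\end{equation}
with a scalar response and a centered error $Z$ independent of $X$, the expansion is the usual tool for testing
\begin{equation}\label{eq:HT}
\mathrm H_0:\beta=0\qquad\text{versus}\qquad \mathrm H_a:\beta\ne0
\end{equation}
from $n$ independent copies of $(X,Y)$.

Tests of \eqref{eq:HT} based on the leading empirical principal components were developed by \citet{CFMS03}, \citet{HMV13} and \citet{Lei14}, among others. \citet{LL21} proposed a max-type test that keeps all $n$ empirical components, in part because the slope may be tied to a component of high order. Their power theorem, however, concerns signals among the first $n^{1/8}$ components or fewer, and the theory of \citet{HMV13} uses fewer than $n^{1/4}$. There is also a well-known obstacle further out. With polynomially decaying eigenvalues, the minimax squared error for $\phi_j$ is of order $\min(1,j^2/n)$ \citep{HH07,Wahl22}; see \citet{YY26} for discretely observed curves. For this reason \citet{LL21} regard $\sqrt n$ as the largest order of the number of components that can be estimated. It is therefore unclear whether a signal on a component of order $j\gg\sqrt n$ can be detected as well as if that component were known.

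The lower bound $j^2/n$ is proved for Gaussian curves. In this paper we assume that the scores are independent and sub-Gaussian, and that $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$. We consider the components whose scores have a $k$th cumulant bounded away from zero, for a fixed $k\ge3$. Every non-Gaussian sub-Gaussian law has a nonzero cumulant of some such order. We obtain three results.

First, these components can be recovered up to the index $cn$, at the minimax rate $j/n$. Recovery is up to labelling: we return $O(p)$ functions, among which each such component of index at most $p$ has an accurate estimate. For Gaussian curves even this is impossible when $p\gg(n\log n)^{1/2}$.

Second, under a spacing condition on the eigenvalues, the same rate is attained in polynomial time up to the index
\[
c\,(n/\log n)^{1/2+1/k}.
\]
The exponent is $5/6$ for skewed scores and $3/4$ for scores with nonzero excess kurtosis. When $p\to\infty$ is of smaller order than the respective limit, a max-type test built on the recovered functions attains the detection boundary of a statistician who knows the eigenfunctions, including its constant.

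Third, the exponent $1/2+1/k$ is sharp in the low-degree polynomial model, in the worst case over our class of distributions. The table gives the smallest detectable squared correlation between $Y$ and one of the first $p=n^a$ scores, for a slope concentrated on that component. In the lower right entry, the upper bound is attained in polynomial time and the lower bound is proved for low-degree polynomials.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
 & unrestricted tests & efficient tests\\ \hline
$0<a<1/2+1/k$ & $\{2+o(1)\}(\log p)/n$ & $\{2+o(1)\}(\log p)/n$\\ \hline
$1/2+1/k<a<1$ & $\{2+o(1)\}(\log p)/n$ & $p\,n^{-3/2+o(1)}$\\ \hline
\end{tabular}
\end{center}
Thus the boundary for efficient tests jumps by a factor of about $n^{1/k}$ at the threshold.

The exponent has a short explanation. Past $\sqrt n$ the sample covariance no longer identifies $\phi_j$, but it confines $\phi_j$ to a window of about $j^2/n$ consecutive empirical components. A direction with a nonzero $k$th cumulant can be found efficiently in dimension $w$ when $w^{k/2}\ll n$. Setting $w=j^2/n$ gives the threshold. For $k=4$, either of the two sources of information alone stops at $j\approx\sqrt n$, while together they reach $n^{3/4}$.

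The closest earlier work is on independent component analysis. For a square mixing matrix in dimension $d$ and $k=4$, \citet{AY23} showed that $n\gtrsim d$ observations suffice statistically and $n\gtrsim d^2$ in polynomial time, and gave lower bounds. Functional versions, such as that of \citet{VLNO20}, extract a fixed number of components. In our problem a window is estimated from data and is not an invariant subspace of $\Sigma$, so it contains a mixture of infinitely many sources. Our analysis of the windows uses relative perturbation arguments in the manner of \citet{JW20}; a similar spreading of eigenvectors is known for deformed Wigner matrices \citep{Ben20}. Within a window we adapt the tensor rounding of \citet{MSS16} and \citet{SS17}. Computational lower bounds for one non-Gaussian direction in isotropic data appear in \citet{DKS17}, \citet{SBGG23} and \citet{DH24}. Those instances have a repeated eigenvalue and violate our spacing condition. We construct instances in which the eigenvalues are spread out and the hidden direction is still an exact eigenfunction.

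Section~\ref{sec:meth} describes the procedures, Section~\ref{sec:thm} states their properties and the lower bounds, and Section~\ref{sec:dis} discusses limitations. The Supplementary Material contains the proofs.

\section{Methodology}\label{sec:meth}

The curves are fully observed, and we take $(\phi_j)$ to be a complete system. Fix an integer $k\ge3$ and a number $\kappa>0$. Write $\kappa_j$ for the $k$th cumulant of $\xi_j$, and let
\[
J=\{j:|\kappa_j|\ge\kappa\}.
\]
The set $J$ is unknown. We first construct a set $\B_p$ of functions aimed at the components with $j\in J\cap(p/2,p]$. The construction uses the constant $K$ of Assumption~\ref{as:ind} below, and constants $C_0,C_1,L,\eps$ that depend only on $(\alpha,K,k,\kappa)$ and are chosen in the proofs. The sample is split into four parts of size $\lfloor n/4\rfloor$, one for each step.

\medskip\noindent\textbf{Step 1: standardization.}
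Let $\hat\Sigma$ be the average of the operators $\ip{X_i}{\cdot}X_i$ over the first part, with eigenpairs $(\hat\lambda_l,\hat\phi_l)$ in decreasing order. Put $d=\lceil4K^2\rceil p$ and define $U:\R^d\to\mathcal X$ by $Uv=\sum_{l\le d}v_l\hat\lambda_l^{-1/2}\hat\phi_l$. Cut the other three parts into groups of $k$ curves. With $\omega=e^{2\pi\mathrm i/k}$, replace each group $X^{(1)},\ldots,X^{(k)}$ by
\[
z=k^{-1/k}\sum_{s=1}^k\omega^s\,U^*X^{(s)}\in\mathbb C^d .
\]
By a formula of \citet{Good75}, the mean of $z^{\otimes k}$ is the $k$th cumulant tensor of $U^*X$.

\medskip\noindent\textbf{Step 2: candidates.}
We form a set $\Cand$ of unit vectors in $\R^d$. In the \emph{exhaustive version}, $\Cand$ is an $\eps$-net of the sphere with at most $(3/\eps)^d$ points. In the \emph{polynomial version}, we put
\begin{equation}\label{eq:w}
w=\big\lceil C_1p^2(\log n)/n+\log^2n\big\rceil,\qquad I_j=\{l\le d:|l-j|\le w\},
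\end{equation}
and treat each window $I=I_j$, $p/2<j\le p$, as follows.

Let $z_I$ be the restriction of $z$ to $I$, and let $\hat T$ and $\hat T'$ be the averages of $\re z_I^{\otimes k}$ over the two halves of the second part. Put $m=\lfloor k/2\rfloor$. If $k$ is even, let $r=m$ and let $\hat S$ be $\hat T$ arranged as a square matrix. If $k$ is odd, let $r=2m$ and, following \citet{HSS15}, let
\[
\hat S=\sum_{l\in I}\hat T_l\otimes\hat T'_l ,
\]
where $\hat T_l$ is the $|I|^m\times|I|^m$ matrix obtained by fixing the last index of $\hat T$ at $l$. In both cases $r\ge2$ and $\hat S$ acts on $(\R^I)^{\otimes r}$.

For an operator $S$ on this space, let $\Phi_S(g)$ be $Sg$ arranged as an $|I|\times|I|^{r-1}$ matrix. For any linear map $\Phi$ from a Euclidean space to matrices, define
\[
\sigma^2(\Phi)=\max\big\{\|\E\Phi(g)\Phi(g)^\top\|,\ \|\E\Phi(g)^\top\Phi(g)\|\big\},
\]
where $g$ is standard Gaussian and $\|\cdot\|$ is the operator norm. Then $\sigma(\Phi)$ is the larger of the operator norms of two rearrangements of the coefficients of $\Phi$. We run the ellipsoid method for polynomially many steps to find $\tilde S$ satisfying the convex constraints
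\begin{equation}\label{eq:sdp}
\|\tilde S-\hat S\|\le2\eps,\qquad \sigma(\Phi_{\tilde S})\le2C_0,
\end{equation}
and skip the window if none is found. For each of $\lceil n^{1+1/\eps^2}\rceil$ independent standard Gaussian vectors $g$, we add to $\Cand$ a leading left singular vector of $\Phi_{\tilde S}(g)$.

In both versions we finally add the negatives of all candidates.

\medskip\noindent\textbf{Step 3: screening.}
Divide the third part into blocks of $\lceil\eps^{-3}\rceil$ groups. For $v,v',v''\in\Cand$, let $\check T_v(v',v'')$ be the median of the block averages of $\re\{(v^\top z)^{k-2}(v'^\top z)(v''^\top z)\}$. Call $v$ \emph{admissible} if $|\check T_v(v,v)|\ge\kappa/2$ and
\begin{equation}\label{eq:adm}
\big|\check T_v(v',v'')-\check T_v(v,v)\ip v{v'}\ip v{v''}\big|\le\eps^{1/2}\quad\text{for all }v',v''\in\Cand .
\end{equation}
Greedily select a maximal set $\Cand'$ of admissible vectors whose pairwise inner products are at most $\eps^{1/4}$ in absolute value.

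\medskip\noindent\textbf{Step 4: refinement.}
Let the fourth part have $N$ groups, and put $t_0=\lceil\frac12\log_2(n/p)\rceil$. Take disjoint batches of $N_t=\lfloor2^{t-t_0-1}N\rfloor$ groups, $t=1,\ldots,t_0$. At stage $t$, replace each $v\in\Cand'$ by the average of $\re\{(v^\top z)^{k-1}z\}$ over batch $t$, scaled to unit length; a zero vector is discarded. This is the fixed-point iteration of \citet{Hyv99}, in its cumulant form and with fresh data. The output $\B_p$ consists of the functions $Uv/\|Uv\|$ for the final vectors $v$. We set $\B_p=\emptyset$ if $\hat\lambda_d=0$ or $|\Cand'|>Lp$, so that always $|\B_p|\le Lp$.

\medskip
The polynomial version uses the data only through the inner products $\ip{X_i}{X_{i'}}$. It needs a number of real arithmetic operations, singular value decompositions and Gaussian draws that is polynomial in $n$. To cover all indices up to $p$, let $\B$ be the union of the outputs at the scales $p,\lfloor p/2\rfloor,\lfloor p/4\rfloor,\ldots,1$. Then $|\B|\le2Lp$.

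To test \eqref{eq:HT} at level $\varrho$, compute $\B$ from the first $n_0$ curves and put $V_{if}=\ip{X_i}{f}Y_i$. The \emph{max test} rejects $\mathrm H_0$ if $\B\ne\emptyset$ and
\begin{equation}\label{eq:test}
\max_{f\in\B}\frac{|\sum_{i>n_0}V_{if}|}{(\sum_{i>n_0}V_{if}^2)^{1/2}}>\{2\log(2|\B|/\varrho)\}^{1/2}.
\end{equation}
This is a fully standardized form of the statistic of \citet{LL21}, with $\B$ in place of the empirical eigenfunctions.

For larger $p$ we also use a \emph{scan test}. Compute $U$ and the windows at all the above scales from the first part of the sample. For a window $I$, let $M_I$ and $M_I'$ be the averages of $Y_i(U^*X_i)_I$ over the second and third parts. With $w$ taken at the largest scale $p$, and a large constant $C_2$, the scan test rejects if
\[
\max_I\ip{M_I}{M'_I}>C_2\,\frac{(w\log n)^{1/2}}{n}\cdot\frac1n\sum_{i=1}^nY_i^2 .
\]

\section{Theory}\label{sec:thm}

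We write $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ for the sub-Gaussian and sub-exponential norms. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(\alpha,K,k,\kappa)$ and may change between appearances.

\begin{assumption}[Independent scores]\label{as:ind}
The scores in \eqref{eq:KL} are independent, with $\|\xi_j\|_{\psi_2}\le K$. For some $\alpha>1$, $K^{-1}j^{-\alpha}\le\lambda_j\le Kj^{-\alpha}$ for all $j$. The error satisfies $0<\|Z\|_{\psi_2}\le K(\E Z^2)^{1/2}<\infty$.
\end{assumption}

Independence of the scores holds for Gaussian processes, and is assumed for non-Gaussian ones by \citet{MY08} and \citet{DH10}, for example. It is a real restriction, which \citet{LL21} do not impose. The scores may have different laws, and any number of them may be Gaussian.

\begin{assumption}[Spacing]\label{as:gap}
$|\lambda_i-\lambda_j|\ge K^{-1}|i^{-\alpha}-j^{-\alpha}|$ whenever $|i-j|\ge K$.
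\end{assumption}

This follows from the usual condition $\lambda_j-\lambda_{j+1}\gtrsim j^{-\alpha-1}$ of \citet{HH07}, and it allows ties of bounded multiplicity.

For a finite set $\mathcal F$ of unit vectors in $\mathcal X$, define the loss
\[
\ell_j(\mathcal F)=\min_{f\in\mathcal F}\ell_j(f),\qquad
\ell_j(f)=\max\big\{1-\ip f{\phi_j}^2,\ 1-\corr^2(\ip Xf,\xi_j)\big\},
\]
with $\ell_j(\emptyset)=1$. The correlation is computed for fixed $f$. A small loss means that one element of $\mathcal F$ reproduces both the $j$th eigenfunction and its score.

\begin{theorem}[Recovery]\label{thm:est}
There are constants $c_1,C>0$ such that, for $n\ge C$,
\[
\E\,\ell_j(\B_p)\le Cp/n\qquad\text{for every }j\in J\cap(p/2,p]
\]
in each of the following cases:
\begin{enumerate}
\item[(1)] Assumption~\ref{as:ind} holds, $p\le c_1n$, and the exhaustive version is used;
\item[(2)] Assumptions~\ref{as:ind} and~\ref{as:gap} hold, $p\le c_1(n/\log n)^{1/2+1/k}$, and the polynomial version is used.
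\end{enumerate}
Consequently, in both cases $\E\,\ell_j(\B)\le2Cj/n$ for every $j\in J$ with $j\le p$.
\end{theorem}

The loss does not ask which element of $\B$ belongs to which index, and the max test does not need this information. Since the classical rate $j^2/n$ refers to labelled estimators, we give lower bounds for the present loss.

\begin{proposition}\label{prop:lower}
Let $\mathcal F$ be any set of unit vectors computed from $X_1,\ldots,X_n$. Let $p\le n$ and fix $L'\ge1$.
\begin{enumerate}
\item[(1)] Let $\lambda_j=j^{-\alpha}$, and let the scores be independent with a common density $e^{-\psi}$ such that $\psi''$ is bounded. If $|\mathcal F|\le L'p$, then $\E\,\ell_p(\mathcal F)\ge c'p/n$ for some choice of eigenfunctions, where $c'>0$ depends only on $(\alpha,\psi,L')$.
\item[(2)] Let $K$ be large in terms of $\alpha$. If $|\mathcal F|\le n^{L'}$ and $p^2/(n\log n)\to\infty$, then $\E\,\ell_j(\mathcal F)\ge1-o(1)$ for some Gaussian law satisfying Assumptions~\ref{as:ind} and~\ref{as:gap} and some $j\in(p/2,p]$.
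\end{enumerate}
\end{proposition}

Part (1) covers non-Gaussian laws, such as two-component normal location mixtures, so the rate in Theorem~\ref{thm:est} is optimal. Part (2) shows that dropping the labels does not by itself remove the $\sqrt n$ limit. Among processes with independent, identically distributed sub-Gaussian scores, that limit therefore applies to the Gaussian ones only.

We turn to \eqref{eq:HT}. Put $\theta_j=\corr(Y,\xi_j)$, so that $\sum_j\theta_j^2$ is the fraction of the variance of $Y$ explained by $X$. Let $\mathcal A(p,\vartheta)$ be the set of laws of $(X,Y)$ that satisfy \eqref{eq:FLM} and the assumptions in force, and for which
\[
\theta_j^2\ge\vartheta\quad\text{and}\quad\theta_j^2\ge K^{-1}\sum_{i\ge1}\theta_i^2\qquad\text{for some }j\in J,\ j\le p .
\]
The second condition says that this component carries a fixed share of the signal. It holds in particular when $\beta$ is a multiple of $\phi_j$.

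\begin{theorem}[Sharp detection boundary]\label{thm:test}
Fix $\varrho\in(0,1)$ and $\gamma\in(0,2)$, and let $p\to\infty$.
\begin{enumerate}
\item[(1)] Let $n_0=o(n)$. For the exhaustive version, suppose that Assumption~\ref{as:ind} holds and $p=o(n_0)$. For the polynomial version, suppose that Assumptions~\ref{as:ind} and~\ref{as:gap} hold and $p=o\{(n_0/\log n_0)^{1/2+1/k}\}$. Then the max test has size at most $\varrho+o(1)$, uniformly over the null laws. Its power tends to one uniformly over $\mathcal A(p,(2+\gamma)(\log p)/n)$.
\item[(2)] Let $p\le n$ and $Z\sim N(0,1)$. Fix any law of $X$ satisfying Assumption~\ref{as:ind} with $\{1,\ldots,p\}\subset J$. Every test of level $\varrho$, even one that uses this law, has power at most $\varrho+o(1)$ against some member of $\mathcal A(p,(2-\gamma)(\log p)/n)$ with these laws of $X$ and $Z$.
\end{enumerate}
\end{theorem}

A suitable $n_0$ exists whenever $p=o(n)$ for the exhaustive version, and whenever $p=o\{(n/\log n)^{1/2+1/k}\}$ for the polynomial version. The next theorem concerns the range between these two limits. By a polynomial of the data we mean a polynomial in the $Y_i$ and in finitely many inner products of the $X_i$ with fixed elements of $\mathcal X$.

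\begin{theorem}[Low-degree barrier]\label{thm:ld}
Let $\nu$ be a sub-Gaussian law whose first $k-1$ moments are those of $N(0,1)$ and whose $k$th cumulant is at least $\kappa$ in absolute value. Impose Assumptions~\ref{as:ind} and~\ref{as:gap}, with $K$ large in terms of $(\alpha,\nu)$. Fix $\gamma>0$ and suppose that
\[
n^{1/2+1/k+\gamma}\le p\le n,\qquad 0<\vartheta\le p\,n^{-3/2-\gamma}.
\]
Then there are a Gaussian null law $Q$ and a randomly indexed law $P_a\in\mathcal A(p,\vartheta)$, whose signal is carried by a single score with law $\nu$, such that the mixture $\bar P=\E_aP_a^{\otimes n}$ satisfies
\begin{equation}\label{eq:adv}
\sup_F\frac{|\E_{\bar P}F-\E_{Q^{\otimes n}}F|}{(\var_{Q^{\otimes n}}F)^{1/2}}\longrightarrow0 .
\end{equation}
The supremum is over nonconstant polynomials of the data of degree at most $n^{\gamma/6}$.
\end{theorem}

The bound on $\vartheta$ has the right order, as the scan test shows.

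\begin{theorem}[Detection beyond the barrier]\label{thm:scan}
Suppose Assumptions~\ref{as:ind} and~\ref{as:gap} hold and $(n\log n)^{1/2}\le p\le c_1n$. Then the size of the scan test tends to zero, and its power tends to one uniformly over $\mathcal A(p,Cp\,n^{-3/2}\log n)$.
\end{theorem}

\begin{rem}
Theorem~\ref{thm:ld} is an unconditional statement about polynomials. Such statements are standard evidence that no polynomial-time test exists \citep{KWB22}, but they do not prove it. For certain discrete laws, lattice methods beat low-degree predictions \citep{ZSWB22}; the theorem also covers laws with smooth densities. The same evidence applies to recovery. Suppose a procedure returns polynomially many functions with $\ell_j\le1/2$, with probability tending to one. By the proof of Theorem~\ref{thm:test}, using it in \eqref{eq:test} with $n_0=\lfloor n/2\rfloor$ detects $\vartheta=C'(\log n)/n$ for a large $C'$. This value lies in the range of Theorem~\ref{thm:ld}.
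\end{rem}

\section{Concluding Remarks}\label{sec:dis}

\citet{LL21} distinguish the number of principal components that can be estimated from the number that a test may use. With independent non-Gaussian scores, both numbers are of order $n$, apart from the labelling of the components. Under the spacing condition, polynomial time suffices up to about $n^{1/2+1/k}$ components, and low-degree polynomials meet a barrier at the same exponent. As $k\to\infty$, this exponent decreases to the Gaussian value $1/2$.

Some limitations remain. The hard instances in Theorem~\ref{thm:ld} have one non-Gaussian score among Gaussian ones, and we have not proved the barrier for the subclass in which all scores have the same non-Gaussian law. The procedures use the constants $(\alpha,K,k,\kappa)$, and the running time of the polynomial version has a large exponent. They are designed to establish what is attainable, and we have not studied them numerically. Functional responses and sparsely observed curves are not treated.

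\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

\subsection{Conventions and cited inequalities}

In Sections~\ref{sec:loc}--\ref{sec:pfest}, the constants $c,C$ and those implicit in $O(\cdot)$ do not depend on $\eps$, $C_1$ or $c_1$. We choose $C_0$ and $L$ first, then $\eps\le1/4$ small, then $C_1$ large, then $c_1$ small, and finally $n$ large. Put $q=\log n$. For a random vector or matrix, $\|\cdot\|_{L^q}$ is the $L^q$ norm of its Euclidean or operator norm.

Assumption~\ref{as:ind} gives $\sup_i|\kappa_i|\le C$ and $\|\sum_ib_i\xi_i\|_{\psi_2}\le C\|b\|$ for $b\in\ell^2$. Besides standard scalar inequalities, we use three results. In (F2) and (F3) the matrices are real, with at most $n^k$ rows and columns.

\begin{enumerate}
\item[(F1)] \citep[Theorem 9]{KL17}. Let $W$ be a centered element of a Hilbert space with trace-class covariance $\Gamma$, such that $\|\ip Wf\|_{\psi_2}^2\le C\ip f{\Gamma f}$ for all $f$. Let $t\ge1$ and $s=\tr\Gamma+t\|\Gamma\|$. With probability at least $1-e^{-t}$, the sample covariance of $N$ copies satisfies
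\[
\|\hat\Gamma-\Gamma\|\le C\{(\|\Gamma\|s/N)^{1/2}+s/N\}.
\]
\item[(F2)] \citep[Corollary 3.7 and Section 4]{Tropp12}. Let $\eta_i$ be independent centered variables with bounded $\psi_2$ norms. Let $B_i$ be fixed matrices with $\|\sum B_iB_i^\top\|$ and $\|\sum B_i^\top B_i\|$ at most $s^2$. Then $\P(\|\sum\eta_iB_i\|>t)\le2n^ke^{-ct^2/s^2}$. Hence $\|\sum\eta_iB_i\|_{L^{2q}}\le Csq^{1/2}$.
\item[(F3)] \citep[Theorem A.1]{CGT12}, combined with symmetrization, dilation and Markov's inequality. Let $\bar W$ be the average of $N\le n$ copies of a random matrix $W$. Suppose that $W_0=W-\E W$ has $\|\E W_0W_0^\top\|$ and $\|\E W_0^\top W_0\|$ at most $s^2$. With probability at least $1-1/n$,
\[
\|\bar W-\E W\|\le Cs(q/N)^{1/2}+C(q/N)\|W\|_{L^q}.
\]
\end{enumerate}

\subsection{Locating an eigenfunction among the empirical components}\label{sec:loc}

Let $p\le c_1n$ and fix $j\in(p/2,p]$. Write $\lambda=\lambda_d$. The choice of $d$ gives $c\lambda_j\le\lambda\le\lambda_j/4$. Define
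\[
\delta=\|(\Sigma+\lambda)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+\lambda)^{-1/2}\|.
\]
Let $A:\R^d\to\ell^2$ be given by $(Av)_i=\lambda_i^{1/2}\ip{\phi_i}{Uv}$. Let $e_i$ be the standard basis of $\ell^2$ and $a_i=A^*e_i$, so that $U^*X=\sum_i\xi_ia_i$. We call a unit vector $u\in\R^d$ \emph{$t$-accurate} if
\[
\|Au-e_j\|+\|u-a_j\|\le t .
\]

\begin{lemma}\label{lem:white}
Under Assumption~\ref{as:ind}, $\E\delta^2\le Cp/n$ and $\P(\delta>\eps)\le1/n$. If $\delta\le\eps$, then $\hat\lambda_d>0$, $\|A\|^2\le2$, and there is a $C\delta$-accurate vector $u_0$ such that
\begin{equation}\label{eq:loss}
\ell_j(Uv/\|Uv\|)\le C(\|v-u_0\|^2+\delta^2)\quad\text{for all unit vectors }v .
\end{equation}
\end{lemma}

\begin{proof}
The covariance of $(\Sigma+\lambda)^{-1/2}X$ has norm at most one and trace at most $d+\lambda^{-1}\sum_{l>d}\lambda_l\le Cp$. The first two claims follow from (F1).

Let $\delta\le\eps$. We have $(1-\delta)(\Sigma+\lambda)\preceq\hat\Sigma+\lambda\preceq(1+\delta)(\Sigma+\lambda)$, so $\hat\lambda_d\ge\lambda/2$ and $\hat\lambda_{d+1}\le3\lambda/2<\lambda_j/2$. Since $U^*\hat\Sigma U=\Id$ and $\lambda\|U\|^2\le2$,
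\[
\big|\|v\|^2-\|Av\|^2\big|\le\delta(\|Av\|^2+2\|v\|^2).
\]
Thus $\|A\|^2\le2$ and $\|A^*A-\Id\|\le4\delta$.

Complete $(\hat\phi_l)$ to an orthonormal eigenbasis of $\hat\Sigma$, and put $o_l=\ip{\hat\phi_l}{\phi_j}^2$. From $(\hat\Sigma-\lambda_j)\phi_j=(\hat\Sigma-\Sigma)\phi_j$ we get
\[
\sum_l\frac{(\hat\lambda_l-\lambda_j)^2}{\hat\lambda_l+\lambda}\,o_l
\le\frac43\|(\Sigma+\lambda)^{-1/2}(\hat\Sigma-\Sigma)\phi_j\|^2\le2\delta^2\lambda_j .
\]
Call $l$ \emph{far} if $\hat\lambda_l\notin[\lambda_j/2,2\lambda_j]$. Every $l>d$ is far, and far indices satisfy $\hat\lambda_l+\lambda_j\le3|\hat\lambda_l-\lambda_j|$. Therefore
\begin{equation}\label{eq:far}
\sum_{l\text{ far}}(1+\hat\lambda_l/\lambda_j)\,o_l\le18\delta^2 .
\end{equation}

For $I\subset\{1,\ldots,d\}$ let $\pi_I^2=\sum_{l\notin I}(1+\hat\lambda_l/\lambda_j)o_l$, and let $\hat P_I$ be the projection onto the span of $\hat\phi_l$, $l\in I$. Define $x_I\in\R^d$, supported on $I$, by $\lambda_j^{1/2}Ux_I=\hat P_I\phi_j$. Since $\Sigma\preceq\frac43(\hat\Sigma+\lambda_j)$,
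\[
\|Ax_I-e_j\|^2=\lambda_j^{-1}\|\Sigma^{1/2}(\hat P_I\phi_j-\phi_j)\|^2\le\tfrac43\pi_I^2 .
\]
Suppose $\pi_I\le1/2$. The bound on $A^*A-\Id$ gives $x_I\neq0$ and $|\|x_I\|-1|\le C(\pi_I+\delta)$. Using also the identity $u-a_j=(\Id-A^*A)u+A^*(Au-e_j)$, we find that
\begin{equation}\label{eq:acc}
x_I/\|x_I\|\ \text{ is $C(\pi_I+\delta)$-accurate.}
\end{equation}

Take $I=\{1,\ldots,d\}$ and $u_0=x_I/\|x_I\|$. By \eqref{eq:far}, $\pi_I^2\le18\delta^2$. The two terms in the loss are squared sines of angles, and are at most $\|\lambda_j^{1/2}Uv-\phi_j\|^2$ and $\|Av-e_j\|^2$ respectively. Both are at most $C(\|v-x_I\|^2+\pi_I^2)$, because $\lambda_j\|U\|^2\le C$. This proves \eqref{eq:loss}.
\end{proof}

\begin{lemma}\label{lem:window}
Under Assumptions~\ref{as:ind} and~\ref{as:gap}, with probability at least $1-2/n$ we have $\delta\le\eps$ and there is a $C\eps$-accurate vector supported on $I_j$.
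\end{lemma}

\begin{proof}
If $w\ge d$, use $u_0$. Suppose $w<d$, and note that $w\ge K$ for large $n$. Since $|l^{-\alpha}-j^{-\alpha}|\ge\min(l,j)^{-\alpha}|l-j|/\max(l,j)$, the assumptions give
\begin{equation}\label{eq:space}
|\lambda_l-\lambda_j|\ge c\max(\lambda_l,\lambda_j)\min(1,|l-j|/p)\qquad\text{for }|l-j|>w .
\end{equation}
So there is $\eta\asymp\lambda_jw/p$ with $|\lambda_l-\lambda_j|\ge4\eta$ for all these $l$. Put
\[
\chi=\lambda_j+\mathrm i\eta,\qquad R=|\Sigma-\chi|,\qquad\Delta=\|R^{-1/2}(\hat\Sigma-\Sigma)R^{-1/2}\| .
\]
The covariance $\Gamma=\Sigma R^{-1}$ of $R^{-1/2}X$ has $\|\Gamma\|\le1+\lambda_j/\eta\le Cp/w$. By \eqref{eq:space},
\[
\tr\Gamma\le(2w+1)\|\Gamma\|+C\sum_{i=1}^p\frac pi+C\sum_{l>j+p}\frac{\lambda_l}{\lambda_j}\le Cp\log n .
\]
By (F1), \eqref{eq:w} and $w<d$, with probability at least $1-1/n$,
\[
\Delta\le C\Big(\frac{p^2\log n}{wn}\Big)^{1/2}+C\frac{p\log n}n\le CC_1^{-1/2}\le\eps^2 .
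\]

On this event, $\Sigma-\Delta R\preceq\hat\Sigma\preceq\Sigma+\Delta R$. The functions $x\mapsto x\pm\Delta|x-\chi|$ are increasing, so the max--min principle gives $|\hat\lambda_l-\lambda_l|\le\Delta(|\lambda_l-\lambda_j|+\eta)$. Hence $|\hat\lambda_l-\lambda_j|\ge\eta$ whenever $|l-j|>w$.

Next, $R^{-1/2}(\hat\Sigma-\chi)R^{-1/2}$ is within $\Delta$ of the unitary operator $(\Sigma-\chi)R^{-1}$, so their inverses differ by at most $2\Delta$. Evaluate the quadratic forms of the inverses at $\phi_j$, use $R\phi_j=\eta\phi_j$, and take imaginary parts. This gives
\[
\sum_l\frac{\eta^2}{(\hat\lambda_l-\lambda_j)^2+\eta^2}\,o_l\ge1-2\Delta .
\]
The weights are at most one, and at most $1/2$ when $|l-j|>w$. Since $\sum_lo_l=1$, we get $\sum_{|l-j|>w}o_l\le4\Delta$. If also $\delta\le\eps$, then \eqref{eq:far} yields $\pi_{I_j}^2\le18\delta^2+12\Delta\le30\eps^2$. Now apply \eqref{eq:acc}.
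\end{proof}

\subsection{The candidate set}

Condition on the first part of the sample, with $\delta\le\eps$. Let $T=\sum_i\kappa_ia_i^{\otimes k}$.

\begin{lemma}\label{lem:z}
We have $\E z^{\otimes k}=T$, and $\var(\re\ip H{z^{\otimes k}})\le C\|H\|_F^2$ for every real tensor $H$, where $\|\cdot\|_F$ is the Frobenius norm. For unit $v\in\R^d$, $I\subset\{1,\ldots,d\}$ and $t\ge1$, we have $\|v^\top z\|_{L^t}\le Ct^{1/2}$ and $\|z_I\|_{L^t}\le C(|I|+t)^{1/2}$.
\end{lemma}

\begin{proof}
Write $z=\sum_i\zeta_ia_i$, where the variables $\zeta_i=k^{-1/k}\sum_s\omega^s\xi_i^{(s)}$ are independent, centered and sub-Gaussian. The moment bounds follow from $\|A\|^2\le2$ and a covering of the sphere of $\R^I$. For the other claims it suffices, by truncation, to treat finite sums.

A cyclic shift of the group shows that $\omega\zeta_i$ and $\zeta_i$ have the same law. Hence $\E\zeta_i^s\bar\zeta_i^{s'}=0$ unless $k$ divides $s-s'$. In particular $\E\zeta_i^s=0$ for $0<s<k$. So $\E\zeta_i^k$ equals the $k$th cumulant of $\zeta_i$, which is $k^{-1}\sum_s\omega^{sk}\kappa_i=\kappa_i$. A monomial of degree $k$ in the $\zeta_i$ thus has mean zero unless it is a pure power, and $\E z^{\otimes k}=T$.

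Two distinct monomials $\zeta^\mu,\zeta^{\mu'}$ of degree $k$ are uncorrelated. If both are pure powers, they are independent. Otherwise one has mean zero, and $0<|\mu_i-\mu_i'|<k$ for some $i$, so that $\E\zeta^\mu\bar\zeta^{\mu'}=0$. Finally, $\ip H{z^{\otimes k}}=\ip{A^{\otimes k}H}{\zeta^{\otimes k}}$ is a combination of these monomials whose squared coefficients sum to at most $k!\,2^k\|H\|_F^2$. Each monomial has variance at most $C$.
\end{proof}

\begin{lemma}\label{lem:cand}
Let $j\in J\cap(p/2,p]$. In either case of Theorem~\ref{thm:est}, with unconditional probability at least $1-6/n$ we have $\delta\le\eps$ and $\Cand$ contains a $C\eps$-accurate vector.
\end{lemma}

\begin{proof}
In the exhaustive version, take the point of the net nearest to $u_0$. For the polynomial version, let $I=I_j$ and condition on the event of Lemma~\ref{lem:window}, with $u$ the vector found there. In this proof $z$, $A$, $a_i$ and $T$ denote their restrictions to $I$. We still have $\|A\|^2\le2$ and $\|Au-e_j\|+\|u-a_j\|\le C\eps$. Let $S$ be defined like $\hat S$, with $T$ in place of $\hat T$ and $\hat T'$.

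\emph{(a) Estimation of $S$.} Put $\tau=w^{k/2}(\log n)/n$. By \eqref{eq:w} and the bound on $p$, we have $\tau\le(2C_1c_1^2)^{k/2}\le1$ for large $n$. Let $\Phi$ be a linear map from tensors to matrices. The variance bound in Lemma~\ref{lem:z} says that the covariance of $\re z^{\otimes k}$ is at most $C\,\Id$. Hence (F3) applies to $\Phi(\re z^{\otimes k})$ with $s=C\sigma(\Phi)$. With probability at least $1-1/n$,
\begin{equation}\label{eq:ros}
\|\Phi(\hat T-T)\|\le C\sigma(\Phi)(q/n)^{1/2}+C(q/n)\|\Phi(\re z^{\otimes k})\|_{L^q},
\end{equation}
and the same holds for $\hat T'$.

Let $\Phi^0$ arrange a tensor as an $|I|^m\times|I|^{k-m}$ matrix. Then $\sigma^2(\Phi^0)=|I|^{k-m}$. Also $\|\Phi^0(\re z^{\otimes k})\|\le\|z\|^k$, whose $L^q$ norm is at most $Cw^{k/2}$. For even $k$, \eqref{eq:ros} gives $\|\hat S-S\|\le C\tau^{1/2}$.

For odd $k$, it gives $\|\Phi^0(\hat T'-T)\|\le C\tau^{1/2}w^{1/4}$. Moreover $\|\Phi^0(T)\|\le\|A\|^k\sup_i|\kappa_i|\le C$. For a symmetric tensor $H$, $\Phi^0(H)\Phi^0(H)^\top=\sum_lH_l^2$. So both families $B_l=T_l$ and $B_l=\hat T_l'$ satisfy $\|\sum_lB_l^2\|\le Cw^{1/2}$. Fix a family of symmetric matrices with this bound, and let $\Phi^1(H)=\sum_lH_l\otimes B_l$ and $B(x)=\sum_lx_lB_l$. Then
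\[
\sigma^2(\Phi^1)=|I|^m\Big\|\sum_lB_l^2\Big\|\le Cw^{k/2},\qquad
\|\Phi^1(\re z^{\otimes k})\|\le\|z\|^{2m}\|B(z)\| .
\]
Here $B(z)=\sum_i\zeta_iB(a_i)$, and $\sum_iB(a_i)^2\preceq\|A\|^2\sum_lB_l^2$. Applying (F2) to the real and imaginary parts, and using $w\ge q^2$, we get $\|B(z)\|_{L^{2q}}\le Cw^{1/4}q^{1/2}\le Cw^{1/2}$. By the Cauchy--Schwarz inequality, $\|\Phi^1(\re z^{\otimes k})\|_{L^q}\le Cw^{k/2}$. The right side of \eqref{eq:ros} is therefore at most $C\tau^{1/2}$ for $\Phi^1$. Apply this to both terms of
\[
\hat S-S=\sum_l(\hat T_l-T_l)\otimes\hat T_l'+\sum_lT_l\otimes(\hat T_l'-T_l),
\]
conditionally on $\hat T'$ for the first. For either parity and small $c_1$, we conclude that $\|\hat S-S\|\le C\tau^{1/2}\le\eps$ with probability at least $1-3/n$.

\emph{(b) Structure of $S$.} We have $S=(A^*)^{\otimes r}DA^{\otimes r}$, with $D$ diagonal in the standard basis of $(\ell^2)^{\otimes r}$. For even $k$, the diagonal entry at $(i,\ldots,i)$ is $\kappa_i$. For odd $k$, the entry at $(i,\ldots,i,i',\ldots,i')$, with each index repeated $m$ times, is $\kappa_i\kappa_{i'}\ip{a_i}{a_{i'}}$. All other entries vanish. Since $\sum_{i'}\ip{a_i}{a_{i'}}^2\le4$, the squared entries sum to at most $C$ when the first index is fixed, and also when the last $r-1$ indices are fixed.

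For standard Gaussian $g$, the covariance of $A^{\otimes r}g$ is at most $2^r\Id$. So, for unit vectors $x$ and $y$,
\begin{align*}
\E\|\Phi_S(g)^\top x\|^2&\le C\sum_{i_1,\ldots,i_r}(Ax)_{i_1}^2D_{i_1\ldots i_r}^2\le C,\\
\E\|\Phi_S(g)y\|^2&\le C\sum_{i_1,\ldots,i_r}(A^{\otimes(r-1)}y)_{i_2\ldots i_r}^2D_{i_1\ldots i_r}^2\le C .
\end{align*}
This defines $C_0\ge1$ with $\sigma(\Phi_S)\le C_0$. Both norms in \eqref{eq:sdp} are dominated by the Frobenius norm. On the event in (a), the feasible set thus contains the Frobenius ball of radius $\eps$ about $S$. It lies in a ball of polynomial radius about $\hat S$, so the ellipsoid method finds a feasible $\tilde S$ in polynomially many steps. Then $\|\tilde S-S\|\le3\eps$. From $Au=e_j+O(\eps)$ and $A^*e_j=u+O(\eps)$ we obtain
\begin{equation}\label{eq:eig}
\|\tilde Su^{\otimes r}-D_{j\ldots j}u^{\otimes r}\|\le C\eps,\qquad|D_{j\ldots j}|\ge\min(\kappa,\kappa^2/2).
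\end{equation}

\emph{(c) Rounding.} Write $g=Gu^{\otimes r}+g'$, where $G\sim N(0,1)$ is independent of $g'$. By Jensen's inequality, \eqref{eq:sdp} and (F2), $\E\|\Phi_{\tilde S}(g')\|\le\E\|\Phi_{\tilde S}(g)\|\le Cq^{1/2}$. For large $n$, $\P(G\ge q^{1/2}/\eps)\ge2n^{-1/\eps^2}$. By Markov's inequality and \eqref{eq:eig}, with probability at least $n^{-1/\eps^2}$,
\[
\big\|G^{-1}\Phi_{\tilde S}(g)-D_{j\ldots j}\,u\,(u^{\otimes(r-1)})^\top\big\|\le C\eps .
\]
The matrix $G^{-1}\Phi_{\tilde S}(g)$ then has norm at least $c$, and its product with $\Id-uu^\top$ on the left has norm at most $C\eps$. Its leading left singular vector is therefore within $C\eps$ of $u$ or $-u$. The probability that all draws of $g$ fail is at most $e^{-n}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:est}}\label{sec:pfest}

Fix $j\in J\cap(p/2,p]$. Condition on the event of Lemma~\ref{lem:cand}, and let $u\in\Cand$ be $C\eps$-accurate. We regard $T$ as the symmetric multilinear form $T(v_1,\ldots,v_k)=\sum_i\kappa_i\prod_s(Av_s)_i$ on $\R^d$.

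\emph{Screening.} By Lemma~\ref{lem:z} and Chebyshev's inequality, each block average in Step 3 is within $\eps$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median fails to be within $\eps$ with probability at most $e^{-c\eps^3n}$. The size of $\Cand$ is polynomial in $n$ or at most $2(3/\eps)^d$. For small $c_1$, a union bound shows that, with probability at least $1-1/n$,
\[
|\check T_v(v',v'')-T(v,\ldots,v,v',v'')|\le\eps\quad\text{for all }v,v',v''\in\Cand .
\]
We work on this event. Since $u$ is $C\eps$-accurate, all unit vectors $v_2,\ldots,v_k$ satisfy
\begin{equation}\label{eq:key}
T(u,v_2,\ldots,v_k)=\kappa_j\prod_{s=2}^k\ip u{v_s}+O(\eps).
\end{equation}
Hence $u$ is admissible. By maximality, some $v_0\in\Cand'$ has $\rho=\ip{v_0}u$ with $|\rho|>\eps^{1/4}$. Put $b=\check T_{v_0}(v_0,v_0)$. Use \eqref{eq:key}, and \eqref{eq:adm} for the pairs $(u,u)$ and $(v_0,u)$, to get
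\[
\kappa_j\rho^{k-2}=b\rho^2+O(\eps^{1/2}),\qquad\kappa_j\rho^{k-1}=b\rho+O(\eps^{1/2}).
\]
Thus $|b\rho|(1-\rho^2)\le C\eps^{1/2}$. Since $|b|\ge\kappa/2$, we have $1-\rho^2\le C\eps^{1/4}$. Both $u$ and $u_0$ are within $C\eps$ of $a_j$, so
\begin{equation}\label{eq:start}
\min_\pm\|v_0\pm u_0\|\le C\eps^{1/8}.
\end{equation}

We next bound $|\Cand'|$. An admissible $v$ has $\kappa/4\le|T(v,\ldots,v)|\le C\max_i|\ip{a_i}v|^{k-2}$. So $|\ip{a_i}v|\ge c_0$ for some $i$, where $c_0>0$ does not depend on $\eps$. Suppose that $s$ members of $\Cand'$ satisfy this for the same $i$. Add them with suitable signs and take the inner product with $a_i$. This gives
\[
s^2c_0^2\le\|a_i\|^2(s+s^2\eps^{1/4})\le s\|a_i\|^2+s^2c_0^2/2
\]
for small $\eps$, so $s\le2\|a_i\|^2/c_0^2$. Since $\sum_i\|a_i\|^2=\tr A^*A\le2d$, we get $|\Cand'|\le4d/c_0^2$. This defines $L$.

\emph{Refinement.} Let $v_t$ be the iterates started at $v_0$, and put $x_t=\min_\pm\|v_t\pm u_0\|$. Before scaling, $v_t$ equals
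\[
\sum_i\kappa_i(Av_{t-1})_i^{k-1}a_i+W_t ,
\]
where $W_t$ is an average of $N_t$ conditionally independent centered vectors. By Lemma~\ref{lem:z}, the conditional fourth moment of $\|W_t\|$ is at most $C(p/N_t)^2$.

Changing the sign of $v_{t-1}$ changes at most the sign of $v_t$. We may thus assume that $\|Av_{t-1}-e_j\|\le C(x_{t-1}+\delta)$. Suppose $x_{t-1}$ is at most a small constant $x_*$. The terms with $i\ne j$ have a sum of norm at most $C(x_{t-1}+\delta)^2$, because $k\ge3$. The coefficient of $a_j$ is at least $\kappa/2$ in absolute value, and $\|a_j-u_0\|\le C\delta$. After scaling, and reducing $x_*$ if necessary, we obtain
\begin{equation}\label{eq:rec}
x_t\le C(x_{t-1}^2+\delta+\|W_t\|)\le x_{t-1}/2+C(\delta+\|W_t\|).
\end{equation}
For small $\eps$ we have $C\delta\le x_*/4$, and $x_0\le x_*$ by \eqref{eq:start}. If $C\|W_t\|\le x_*/4$ for all $t$, then $x_t\le x_*$ and \eqref{eq:rec} holds at every stage. Since $N_t\ge c2^t(np)^{1/2}$, this condition fails with probability at most $C\sum_t(p/N_t)^2\le Cp/n$. When it holds,
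\[
x_{t_0}\le2^{-t_0}+C\delta+C\sum_{t\le t_0}2^{t-t_0}\|W_t\| .
\]
Here $2^{-t_0}\le(p/n)^{1/2}$, and the last sum has $L^2$ norm at most $C(p/n)^{1/2}\sum_{t\le t_0}2^{(t-t_0)/2}\le C(p/n)^{1/2}$.

The loss is at most one and does not depend on the sign of $v_{t_0}$. The excluded events have total probability at most $Cp/n$. So \eqref{eq:loss} and $\E\delta^2\le Cp/n$ give $\E\ell_j(\B_p)\le Cp/n$. Finally, every $j\le p$ lies in $(p'/2,p']$ for one of the scales $p'$ used in $\B$, which gives the last claim. \qed

\subsection{Proofs of Theorems~\ref{thm:test} and~\ref{thm:scan}}

Both tests are invariant under scaling of $Y$. For the upper bounds we take $\var Y=1$. Then $Y=\sum_i\theta_i\xi_i+Z$ and $\|Y\|_{\psi_2}\le C$.

\begin{proof}[Proof of Theorem~\ref{thm:test}]
(1) Condition on $\B$ and put $N=n-n_0$. Rescale each $f\in\B$ so that $\ip Xf$ has variance one; this does not change the statistic. Then $\|V_{if}\|_{\psi_1}\le C$.

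Under $\mathrm H_0$, $V_{if}$ has mean zero and variance one. Bernstein's inequality and the lower tail bound for sums of nonnegative variables give
\begin{gather*}
\P\Big(\Big|\sum_iV_{if}\Big|>tN^{1/2}\Big)\le2\exp\Big\{-\frac{t^2}{2(1+CtN^{-1/2})}\Big\},\\
\P\Big(\sum_iV_{if}^2<N-N^{3/4}\Big)\le e^{-cN^{1/2}}.
\end{gather*}
The squared threshold in \eqref{eq:test} is $O(\log n)$. A union bound over $\B$ thus gives size at most $\varrho+o(1)$.

Under the alternative, let $j$ be the index in the definition of $\mathcal A$, and let $f$ minimize $\ell_j$ over $\B$. Theorem~\ref{thm:est}, with sample size $n_0$, gives $\ell_j(\B)=o_P(1)$. So $\ip Xf=\sum_ib_i\xi_i$ with $\min_\pm\|b\pm e_j\|=o_P(1)$. Since $\|\theta\|^2\le K\theta_j^2$, the conditional moments satisfy
\[
|\E V_{if}|=|\ip b\theta|=\{1+o_P(1)\}|\theta_j|,\qquad\E V_{if}^2\le\E Z^2+C\|\theta\|^2\le1+C\theta_j^2 .
\]
By Chebyshev's inequality and $n\theta_j^2\to\infty$, the squared statistic is at least
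\[
\{1-o_P(1)\}\,n\theta_j^2/(1+C\theta_j^2)\ge\{2+\gamma-o_P(1)\}\log p .
\]
The squared threshold is at most $2\log p+O(1)$. All these bounds are uniform over the class.

(2) We use a standard truncated second moment argument; compare \citet{ITV10}. Consider the alternatives $Y=b\xi_j+Z$, $j\le p$, where $b^2/(1+b^2)=(2-\gamma)(\log p)/n$. Their likelihood ratios are $L_j=\exp\{\sum_i(b\xi_{ij}Y_i-b^2\xi_{ij}^2/2)\}$. Under the $j$th alternative, $\log L_j=\{1-\gamma/2+o_P(1)\}\log p$, uniformly in $j$. Hence
\[
\tilde L=p^{-1}\sum_jL_j1\{L_j\le p^{1-\gamma/4}\}
\]
has null expectation tending to one. For $j\ne j'$, $\E_0L_jL_{j'}=(\E e^{b^2\xi_j\xi_{j'}})^n\le e^{Cnb^4}\to1$. So $\E_0\tilde L^2\le p^{-\gamma/4}+1+o(1)$, and $\tilde L\to1$ in $L^2$. The mixture likelihood ratio $p^{-1}\sum_jL_j$ is at least $\tilde L$ and has mean one, so it tends to one in $L^1$. The average power of any test therefore exceeds its size by $o(1)$ at most.
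\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scan}]
With probability tending to one, $n^{-1}\sum Y_i^2\in[1/2,2]$ and $\delta\le\eps$ at all scales. Condition on a first part with the latter property. For a window $I$, the common mean of $M_I$ and $M_I'$ is $\mu_I=(A^*\theta)_I$. For unit $v$, $\|Y\ip v{U^*X}\|_{\psi_1}\le C$. Bernstein's inequality, with a covering argument for the second bound, gives
\[
|\ip v{M_I-\mu_I}|\le C(q/n)^{1/2},\qquad\|M_I-\mu_I\|\le C(w/n)^{1/2},
\]
each with probability at least $1-n^{-2}$. Here we used $|I|\le\min(3w,n)$ and $w\ge q$. The same bounds hold for the independent vector $M_I'$. There are $p$ windows. So, with probability tending to one, all of them satisfy
\[
\big|\ip{M_I}{M'_I}-\|\mu_I\|^2\big|\le C\|\mu_I\|(q/n)^{1/2}+C(wq)^{1/2}/n\le\|\mu_I\|^2/2+C(wq)^{1/2}/n .
\]
Under $\mathrm H_0$ all $\mu_I$ vanish, which proves the claim on the size for large $C_2$. Under the alternative, Lemma~\ref{lem:window} gives a $C\eps$-accurate $u$ supported on $I=I_j$. For small $\eps$,
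\[
\|\mu_I\|\ge|\ip\theta{Au}|\ge|\theta_j|-C\eps\|\theta\|\ge|\theta_j|/2 .
\]
Since $p^2\ge nq$, we have $(wq)^{1/2}/n\le Cpn^{-3/2}\log n$. The claim on the power follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ld}}\label{sec:pfld}

Constants in this section may depend on $\nu$.

\emph{The instances.} Fix an orthonormal basis $(\varphi_l)$ of $\mathcal X$. Under $Q$, let $X$ be Gaussian with eigenpairs $(l^{-\alpha},\varphi_l)$, and let $Y\sim N(0,1)$ be independent of $X$. Take an integer $b$ with $\eta=b/p\to0$, and consider the block of indices $p-b<l\le p$. Let $\Lambda$ be the diagonal matrix of the $l^{-\alpha}$ on this block. Write the block coordinates of $X$ as $\Lambda^{1/2}g$, so that $(g,Y)$ is standard Gaussian under $Q$.

Let $a$ be uniform on the unit sphere of $\R^b$, and put
\[
\mu=(a^\top\Lambda^{-1}a)^{-1},\qquad h=\mu\Lambda^{-1}a-a,\qquad v=\mu^{1/2}\Lambda^{-1/2}a .
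\]
Then $h\perp a$ and $\|v\|=1$. Under $P_a$, let
\begin{equation}\label{eq:inst}
g=\xi(a+h)+(\Id-aa^\top)g_0,\qquad Y=\theta\xi+(1-\theta^2)^{1/2}Z_0,\qquad\theta=\vartheta^{1/2},
\end{equation}
where $\xi\sim\nu$, $g_0\sim N(0,\Id)$ and $Z_0\sim N(0,1)$ are independent. The coordinates outside the block are independent of these variables and have the same law as under $Q$.

We check that $P_a\in\mathcal A(p,\vartheta)$. We have $\Lambda^{1/2}g=\mu^{1/2}\xi v+\Lambda^{1/2}(\Id-aa^\top)g_0$, and the second term is Gaussian and orthogonal to $v$. So $v$ is an eigenfunction with eigenvalue $\mu$ and score $\xi$, all scores are independent, and $\beta=\theta\mu^{-1/2}v$.

The second term has covariance $\Lambda-\Lambda^{1/2}aa^\top\Lambda^{1/2}$. Its $b-1$ nonzero eigenvalues interlace those of $\Lambda$, and $\mu$ lies between the extreme eigenvalues of $\Lambda$. Thus the index of $v$ is in the block, and $(l+1)^{-\alpha}\le\lambda_l\le(l-1)^{-\alpha}$ for all $l$ in the block. The other eigenvalues are unchanged. For $l\ge i+3$ it follows that
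\[
\lambda_i-\lambda_l\ge(i+1)^{-\alpha}-(l-1)^{-\alpha}\ge(2+2^{\alpha+1})^{-1}(i^{-\alpha}-l^{-\alpha}).
\]
Hence both assumptions hold for large $K$.

Write $p^{-\alpha}\Lambda^{-1}=\Id-\eta B$, where $B$ is diagonal and $\|B\|\le\alpha$. Then
\begin{equation}\label{eq:h}
h/\eta=\{(a^\top Ba)a-Ba\}/(1-\eta a^\top Ba).
\end{equation}
Let $a'$ be an independent copy of $a$, with corresponding $h'$. By \eqref{eq:h}, the four inner products between $\{a,h/\eta\}$ and $\{a',h'/\eta\}$ are bounded in absolute value by $\rho=C\max_{0\le i\le2}|a^\top B^ia'|$. Now take
\[
b=\lfloor p^2n^{-1-\gamma}\rfloor,\qquad D=\lfloor n^{\gamma/6}\rfloor .
\]
Then $\eta\le n^{-\gamma}$ and $n^{2/k+\gamma}/2\le b\le n$. The moments of a uniform vector give
\begin{equation}\label{eq:rho}
\E\rho^i\le\rho_*^i\quad\text{for }0\le i\le D,\qquad\text{where }\rho_*=C(D/b)^{1/2},\ C\ge1 .
\end{equation}

\emph{Hermite expansion.} Averaging $F$ over the coordinates outside the block preserves the numerator of \eqref{eq:adv}. It increases neither the degree nor the variance. We may thus assume that $F$ is a polynomial in the $n$ copies of $(g,Y)$.

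Let $\mathrm{He}_{\mathbf m}$ be the Hermite polynomials on $\R^{b+1}$, indexed by multi-indices, and put
\[
G_s(a,a')=\sum_{|\mathbf m|=s}\frac{\E_{P_a}\mathrm{He}_{\mathbf m}(g,Y)\ \E_{P_{a'}}\mathrm{He}_{\mathbf m}(g,Y)}{\mathbf m!},\qquad G_0=1 .
\]
Expand $F$ in the orthonormal Hermite basis of $L^2(Q^{\otimes n})$. By the Cauchy--Schwarz inequality, the square of the supremum in \eqref{eq:adv} equals
\begin{equation}\label{eq:ldnorm}
\E_{a,a'}\sum_{1\le s_1+\cdots+s_n\le D}\ \prod_{i=1}^nG_{s_i}(a,a').
\end{equation}

The numbers $\E_{P_a}\mathrm{He}_{\mathbf m}/\mathbf m!$ are the Taylor coefficients, in $(t,y)\in\R^b\times\R$, of
\[
\E_{P_a}\exp\{t^\top g+yY-(\|t\|^2+y^2)/2\}.
\]
By \eqref{eq:inst}, this function equals $\Psi(t^\top a,t^\top h/\eta,y)$, where
\[
\Psi(x_1,x_2,y)=H(x_1+\eta x_2+\theta y)\exp\{\eta x_1x_2+\eta^2x_2^2/2+\theta y(x_1+\eta x_2)\}
\]
and $H(x)=\E e^{x\xi-x^2/2}$. The function $H$ is entire, and $H(x)=1+O(x^k)$ by moment matching. Write $\Psi=\sum\psi_{ijl}x_1^ix_2^jy^l$; the coefficients do not depend on $a$. Let $\bar\Psi$ be the series with coefficients $|\psi_{ijl}|$.

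Give polynomials in $(t,y)$ the inner product for which the monomials are orthogonal with squared norms $\mathbf m!$. Then $G_s$ is the inner product of the degree $s$ parts of the generating functions for $a$ and $a'$. The inner product of two products of $s$ linear forms is the permanent of the matrix of their pairwise inner products. The form $y$ is orthogonal to all forms in $t$. Hence, for $s\le D$, and using $(s-l)!\,l!\le D^s$,
\[
|G_s(a,a')|\le\bar G_s(\rho):=\sum_{l=0}^sD^s\rho^{s-l}\Big(\sum_{i+j=s-l}|\psi_{ijl}|\Big)^2 .
\]
Each product $\prod_i\bar G_{s_i}(\rho)$ arising in \eqref{eq:ldnorm} is a polynomial in $\rho$ of degree at most $D$ with nonnegative coefficients. By \eqref{eq:rho}, its mean is at most its value at $\rho_*$. With $x=(D\rho_*)^{1/2}$, the quantity \eqref{eq:ldnorm} is therefore at most
\[
\Big\{1+\sum_{s=1}^D\bar G_s(\rho_*)\Big\}^n-1\le\exp\big[n\{\bar\Psi(x,x,D^{1/2})-1\}^2\big]-1 .
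\]
We have $x\to0$. Also $\theta D^{1/2}\le x$, because $\vartheta\le n^{-1/2}\le\rho_*$. The formula for $\Psi$ now gives $\bar\Psi(x,x,D^{1/2})-1\le C(x^k+\eta x^2+\theta D^{1/2}x)$. The exponent above is thus at most
\[
Cn\Big\{\Big(\frac{D^3}b\Big)^{k/2}+\frac{bD^3}{p^2}+\frac{\vartheta D^{5/2}}{b^{1/2}}\Big\}
\le C\big(n^{-k\gamma/4}+n^{-\gamma/2}+n^{-\gamma/12}\big),
\]
which tends to zero. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Let $a$ be a random index and let $\mathcal E$ be an event involving $a$ and $\mathcal F$. Let $\pi_1$ be its probability when the data are drawn from $P_a$, and $\pi_0$ its probability when they are drawn from a fixed law $Q$, independently of $a$. The data processing inequality for the Kullback--Leibler divergence gives
\begin{equation}\label{eq:fano}
\pi_1\le\{n\sup_a\mathrm{KL}(P_a\|Q)+\log2\}/\log(1/\pi_0).
\end{equation}
We also use that $\P(|\ip af|\ge t)\le2e^{-bt^2/2}$ if $a$ is uniform on the unit sphere of $\R^b$ and $\|f\|\le1$.

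(1) Let $Q$ have eigenfunctions $\varphi_l$. Let $b=Mp$, with $M\ge16$ an integer so large that $2L'pe^{-3b/8}\le e^{-b/4}$ for all $p\ge1$. Take $a$ uniform on the unit sphere of $V=\mathrm{span}(\varphi_{p+1},\ldots,\varphi_{p+b})$. Let $O$ be the rotation by an angle $t\in(0,1)$ in the plane of $\varphi_p$ and $a$. Let $P_a$ have eigenfunctions $O\varphi_l$, so that $\phi_p=(\cos t)\varphi_p+(\sin t)a$.

Let $\Lambda=\mathrm{diag}(l^{-\alpha}:p\le l\le p+b)$. On these coordinates, the standardized observation is $\xi$ under $Q$ and $W\xi$ under $P_a$, where $W=\Lambda^{-1/2}O\Lambda^{1/2}$. With constants now depending on $(\alpha,\psi,L')$, we have $\det W=1$, $|\tr(W-\Id)|\le t^2$ and $\|W-\Id\|_F\le Ct$. By Taylor's formula and independence,
\[
\mathrm{KL}(P_a\|Q)=\sum_l\E\{\psi((W\xi)_l)-\psi(\xi_l)\}\le\E\{\xi_1\psi'(\xi_1)\}\tr(W-\Id)+C\|W-\Id\|_F^2\le Ct^2 .
\]
Let $\mathcal E$ be the event that $1-\ip f{\phi_p}^2\le(\sin^2t)/4$ for some $f\in\mathcal F$. Projecting onto $V$ shows that $a$ is then within $1/2$ of the line spanned by the projection of $f$. So $\pi_0\le2L'pe^{-3b/8}\le e^{-b/4}$. If $t^2$ is a small multiple of $p/n$, then \eqref{eq:fano} gives $\pi_1\le1/2$. The risk averaged over $a$ is thus at least $(\sin^2t)/8$.

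(2) Use the laws of $X$ constructed in Section~\ref{sec:pfld}, with $\nu=N(0,1)$ and with $b$ chosen so that $\log n\ll b\ll p^2/n$. Under $P_a$, the vector $g$ is the image of a standard Gaussian vector under $\Id+ha^\top$, which has determinant one. So $\mathrm{KL}(P_a\|Q)=\|h\|^2/2\le Cb^2/p^2$ by \eqref{eq:h}, and $n\sup_a\mathrm{KL}(P_a\|Q)=o(b)$.

Fix $t>0$, and let $\mathcal E$ be the event that $|\ip fv|\ge t$ for some $f\in\mathcal F$. For large $n$ we have $|\ip fv|\le2|\ip{f'}a|$, where $f'$ is $p^{-\alpha/2}\Lambda^{-1/2}$ applied to the block coordinates of $f$, and $\|f'\|\le1$. Hence $\pi_0\le2n^{L'}e^{-bt^2/8}$, and $\pi_1\to0$ by \eqref{eq:fano}. Since $t$ is arbitrary, the average over $a$ of $\E_{P_a}\max_{f\in\mathcal F}\ip fv^2$ tends to zero. As $v$ is an eigenfunction with index in $(p/2,p]$, the claim follows. \qed

\begin{thebibliography}{99}\small
\bibitem[Auddy and Yuan(2023)]{AY23} Auddy, A. and Yuan, M. (2023). Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.
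\bibitem[Benigni(2020)]{Ben20} Benigni, L. (2020). Eigenvectors distribution and quantum unique ergodicity for deformed Wigner ensemble. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 56.
\bibitem[Cardot et al.(2003)]{CFMS03} Cardot, H., Ferraty, F., Mas, A. and Sarda, P. (2003). Testing hypotheses in the functional linear model. \emph{Scand. J. Statist.} 30.
\bibitem[Chen et al.(2012)]{CGT12} Chen, R. Y., Gittens, A. and Tropp, J. A. (2012). The masked sample covariance estimator: an analysis using matrix concentration inequalities. \emph{Inf. Inference} 1.
\bibitem[Delaigle and Hall(2010)]{DH10} Delaigle, A. and Hall, P. (2010). Defining probability density for a distribution of random functions. \emph{Ann. Statist.} 38.
\bibitem[Diakonikolas et al.(2017)]{DKS17} Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{Proc. FOCS}.
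\bibitem[Dudeja and Hsu(2024)]{DH24} Dudeja, R. and Hsu, D. (2024). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. \emph{Ann. Statist.} 52.
\bibitem[Good(1975)]{Good75} Good, I. J. (1975). A new formula for cumulants. \emph{Math. Proc. Cambridge Philos. Soc.} 78.
\bibitem[Hall and Horowitz(2007)]{HH07} Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. \emph{Ann. Statist.} 35.
\bibitem[Hilgert et al.(2013)]{HMV13} Hilgert, N., Mas, A. and Verzelen, N. (2013). Minimax adaptive tests for the functional linear model. \emph{Ann. Statist.} 41.
\bibitem[Hopkins et al.(2015)]{HSS15} Hopkins, S. B., Shi, J. and Steurer, D. (2015). Tensor principal component analysis via sum-of-squares proofs. \emph{Proc. COLT}.
\bibitem[Hsing and Eubank(2015)]{HE15} Hsing, T. and Eubank, R. (2015). \emph{Theoretical Foundations of Functional Data Analysis, with an Introduction to Linear Operators}. Wiley.
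\bibitem[Hyv\"arinen(1999)]{Hyv99} Hyv\"arinen, A. (1999). Fast and robust fixed-point algorithms for independent component analysis. \emph{IEEE Trans. Neural Netw.} 10.
\bibitem[Ingster et al.(2010)]{ITV10} Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. \emph{Electron. J. Stat.} 4.
\bibitem[Jirak and Wahl(2020)]{JW20} Jirak, M. and Wahl, M. (2020). Perturbation bounds for eigenspaces under a relative gap condition. \emph{Proc. Amer. Math. Soc.} 148.
\bibitem[Koltchinskii and Lounici(2017)]{KL17} Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli} 23.
\bibitem[Kunisky et al.(2022)]{KWB22} Kunisky, D., Wein, A. S. and Bandeira, A. S. (2022). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. In \emph{Mathematical Analysis, its Applications and Computation}. Springer.
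\bibitem[Lei(2014)]{Lei14} Lei, J. (2014). Adaptive global testing for functional linear models. \emph{J. Amer. Statist. Assoc.} 109.
\bibitem[Lin and Lin(2021)]{LL21} Lin, Y. and Lin, Z. (2021). Hypothesis testing for functional linear models via bootstrapping. arXiv:2109.02309.
\bibitem[Ma et al.(2016)]{MSS16} Ma, T., Shi, J. and Steurer, D. (2016). Polynomial-time tensor decompositions with sum-of-squares. \emph{Proc. FOCS}.
\bibitem[M\"uller and Yao(2008)]{MY08} M\"uller, H.-G. and Yao, F. (2008). Functional additive models. \emph{J. Amer. Statist. Assoc.} 103.
\bibitem[Schramm and Steurer(2017)]{SS17} Schramm, T. and Steurer, D. (2017). Fast and robust tensor decomposition with applications to dictionary learning. \emph{Proc. COLT}.
\bibitem[Sz\'ekely et al.(2023)]{SBGG23} Sz\'ekely, E., Bardone, L., Gerace, F. and Goldt, S. (2023). Learning from higher-order statistics, efficiently: hypothesis tests, random features, and neural networks. arXiv:2312.14922.
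\bibitem[Tropp(2012)]{Tropp12} Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.
\bibitem[Virta et al.(2020)]{VLNO20} Virta, J., Li, B., Nordhausen, K. and Oja, H. (2020). Independent component analysis for multivariate functional data. \emph{J. Multivariate Anal.} 176.
\bibitem[Wahl(2022)]{Wahl22} Wahl, M. (2022). Lower bounds for invariant statistical models with applications to principal component analysis. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 58.
\bibitem[Yan and Yao(2026)]{YY26} Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.
\bibitem[Zadik et al.(2022)]{ZSWB22} Zadik, I., Song, M. J., Wein, A. S. and Bruna, J. (2022). Lattice-based methods surpass sum-of-squares in clustering. \emph{Proc. COLT}.
\end{thebibliography}

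\end{document}
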